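# Known Sample Correlation Never Lowers the Attainable Power of Normal Scale Tests, with Extensions to Non-Normal Data and Group Uncertainty

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine what sample correlation costs in testing variance heterogeneity between $k$ groups. For normal data with known groups, unknown group means and any known nonsingular correlation matrix, independence is the least favourable case. The most powerful invariant test has at least its independent-sample power, at every sample size, level and alternative. Moreover, every invariant test for independent data can be reproduced exactly from the correlated data at a cost of $k(k-1)/2$ observations. Randomization removes this cost when $k=2$, whereas a lossless transfer can be impossible when $k\ge3$. We then consider independent families with an unknown Gaussian copula, an unknown smooth marginal distribution, and errors independent of the possibly uncertain groups. We obtain the sharp lower bound on local asymptotic efficiency relative to an unrelated sample of the same size. It equals one for symmetric errors. An adaptive test achieves at least this efficiency, provided that the groups are known or their mean differences are of order $n^{-1/2}$.

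**Key words:** Comparison of experiments; Family data; Gaussian copula; Heteroscedasticity; Majorization; Scale test.

## 1. Introduction

An unmeasured factor that interacts with a genetic variant can make the variance of a phenotype depend on genotype. Scale tests, usually those of Levene (1960) or Brown and Forsythe (1974), are therefore used to screen for interactions (Paré et al., 2010). Such screens need large samples, and large samples contain relatives.

For location tests, correlation can be very costly. If each group is one positively equicorrelated cluster, the information about the group means stays bounded as the clusters grow; see Shaked and Tong (1990) for related comparisons of experiments. Experience with scale tests points in the same direction. Building on the twin test of Iachine et al. (2010), Soave and Sun (2017) proposed a generalized scale ($gS$) test that accommodates correlation and group uncertainty. In their simulations, adding 1000 co-twins to 1000 unrelated individuals raised power only from 0.475 to 0.628. Adding siblings brought no visible gain in their cystic fibrosis study. This raises a basic question: how much of the shortfall is inherent in correlated data?

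Earlier work on correlated variances mainly constructs tests for particular designs, including pairs (Pitman, 1939), replicated vectors (Harris, 1985) and mixed models (Young et al., 2018). The closest general result that we know is an information inequality. For a centred normal vector with correlation matrix $R$, the Fisher information for the log standard deviations is $I+R\circ R^{-1}$, where $\circ$ is the entrywise product. This matrix also appears in Segers et al. (2014), and Fiedler (1961) proved that $R\circ R^{-1}\succeq I$. An ordering of information matrices, however, does not order finite-sample power. Independence is also known to be least favourable in two different problems, the detection of sparse means (Hall and Jin, 2010) and regression under a norm bound on the covariance matrix (Wiens, 2024).

In this paper, we show that for normal data with known correlation none of the shortfall is inherent. Correlation can only raise the attainable power, with no condition on its strength or pattern beyond nonsingularity. We next convert correlated samples into exactly independent ones without knowing the variances, and show that a lossless conversion is always available only when $k=2$. Finally, we treat large samples of families with unknown correlation, non-normal outcomes and group uncertainty. In the Gaussian copula model, which Soave and Sun (2017) used for their simulations, we characterize the regular marginal distributions for which correlation never costs efficiency.

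## 2. Methodology

We first compare the best attainable powers under correlation and under independence. We then consider the transfer of entire power functions. Finally, we drop normality, known correlation and known group membership. Proofs are given in Appendices A–C.

### 2.1 Notation and Statistical Model

Suppose that $n$ observations fall into $k\ge2$ known groups of sizes $n_j\ge2$. Write the outcome vector of group $j$ as

$$y_j=\mu_j\mathbf 1+\sigma_jw_j,\qquad (w_1^T,\dots,w_k^T)^T\sim\mathcal N_n(0,R),\tag{1}$$

where $R$ is a known positive definite correlation matrix. Observations may be correlated both within and between groups. We test $H_0:\sigma_1=\dots=\sigma_k$ at level $\alpha\in(0,1)$, with the means and the common variance unknown.

Let the $\nu_j=n_j-1$ columns of $H_j$ be orthonormal contrasts, and put $u_j=H_j^Ty_j$. The stacked vector $u$ has dimension $N=n-k$ and satisfies

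$$u\sim\mathcal N_N(0,D\Gamma D),\qquad D=\operatorname{diag}(\sigma_jI_{\nu_j}),\qquad \Gamma_{jl}=H_j^TR_{jl}H_l.\tag{2}$$

The matrix $\Gamma$ is positive definite, and $\Gamma=I$ for independent data.

A possibly randomized test is *invariant* if it is unchanged by adding a constant to each group or multiplying all outcomes by a positive constant. Equivalently, it depends on the data only through $u/\|u\|$. The usual scale tests are invariant.

### 2.2 Independence Is Least Favourable

Let $\pi_R(\sigma)$ be the largest power of an invariant level-$\alpha$ test at $\sigma=(\sigma_1,\dots,\sigma_k)$. It is attained by rejecting for large values of $u^T\Gamma^{-1}u/u^T(D\Gamma D)^{-1}u$ (King, 1980). By the Hunt–Stein theorem (Lehmann and Romano, 2005, Section 8.5), it is also the largest power that any level-$\alpha$ test can guarantee over all means and all multiples of $\sigma$.

**Theorem 1.** *Under model (1), for all group sizes, all $R$, all $\alpha$ and all $\sigma$,*

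$$\pi_R(\sigma)\ge\pi_I(\sigma).$$

*Equality holds if and only if $\Gamma_{jl}=0$ whenever $\sigma_j\ne\sigma_l$.*

Thus correlation confined to groups has no effect on the attainable power. Any correlation between the contrasts of groups with different variances strictly increases it. The reason is that whitening replaces $D$ by the similar matrix $\Gamma^{-1/2}D\Gamma^{1/2}$. The eigenvalues are unchanged, but power is governed by the singular values, which are at least as dispersed.

In a linear mixed model, heterogeneity is often placed in the residual variance alone. A corresponding result holds for any two variance profiles when the mean is known.

**Theorem 2.** *Let $y\sim\mathcal N_n(0,K+T)$, where $K$ is a known positive semidefinite matrix. For any positive diagonal matrices $T_0$ and $T_1$, the most powerful level-$\alpha$ test of $T=T_0$ against $T=T_1$ has at least the power attainable when $K$ is replaced by its diagonal.*

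### 2.3 Exact Reduction to an Independent Sample

The optimal test in Theorem 1 depends on the alternative. We would also like a single procedure, such as Levene's test, to keep its independent-sample power against every alternative. Ordinary whitening does not achieve this exactly, because it mixes observations with different unknown variances. The mixing can be removed by a regression, in the manner of the step-down procedure of Roy (1958).

For $\xi\sim\mathcal N(0,\Gamma)$, write the conditional distribution of block $\xi_j$ given the earlier blocks as $\mathcal N(\sum_{l<j}B_{jl}\xi_l,\,C_j)$. The matrices $B_{jl}$ and $C_j$ are known.

- **Stage 1.** For each $j$, form the response $C_j^{-1/2}u_j$ and the $j-1$ covariates $C_j^{-1/2}B_{jl}u_l$, $l<j$.
- **Stage 2.** Apply Gram–Schmidt orthogonalization to these covariates followed by the standard basis, skipping dependent vectors. Let $Q_j$ contain the last $n_j-j$ vectors obtained, and set $v_j=Q_j^TC_j^{-1/2}u_j$.

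**Theorem 3.** *Under model (1), with $n_j>j$ for each $j$, the vectors $v_1,\dots,v_k$ are independent and*

$$v_j\sim\mathcal N(0,\sigma_j^2I_{n_j-j})$$

*for all values of the means and variances.*

Multiplying $v_j$ by a contrast matrix produces a centred sample of size $n_j-j+1$. Any invariant test applied to these samples has exactly the size and power function that it has for independent normal data. The total loss is $k(k-1)/2$ observations. For a variant with three genotypes this is three observations, whatever the pedigree.

The next result determines when the loss can be avoided altogether.

**Theorem 4.** *Consider model (1).*

*(a) If $k=2$, then for every $R$ there is a randomized invariant statistic whose distribution is exactly $(\sigma_1^2/\sigma_2^2)F_{n_1-1,n_2-1}$ for all parameter values. Consequently, the power function of every invariant test for independent data can be reproduced with no loss of observations.*

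*(b) If $k\ge3$, then for all group sizes and all $\alpha$ there are a matrix $R$ and an invariant level-$\alpha$ test for independent data such that every invariant level-$\alpha$ test under $R$ has strictly smaller power at some alternative.*

### 2.4 Non-Normal Outcomes, Unknown Correlation and Group Uncertainty

Now consider $M$ independent and identically distributed families of fixed size $m$, with $n=Mm\to\infty$. Within a family,

$$y_i=\mu_{G_i}+\sigma_{G_i}\varepsilon_i,\qquad i=1,\dots,m.\tag{3}$$

We observe $y$ and the group probabilities $p=(p_{ij})$, but not necessarily the groups $G_i$. The joint density $f$ of $\varepsilon$ is unknown, so we may take $\mu_1=0$ and $\sigma_1=1$. Put $\beta=(\mu_2,\dots,\mu_k)^T$ and $\gamma=(\log\sigma_2,\dots,\log\sigma_k)^T$. Let $x_i$ be $(p_{i2},\dots,p_{ik})^T$ minus its expectation.

**Assumption 1.** The errors are independent of $(G,p)$, and $\Pr(G_i=j\mid p)=p_{ij}$. The frequencies $E(p_{ij})$ do not depend on $i$, and $\Omega=m^{-1}\sum_iE(x_ix_i^T)$ is nonsingular.

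Define the location and scale scores $L_i=-\partial_i\log f(\varepsilon)$ and $S_i=\varepsilon_iL_i-1$. Let

$$\ell=\begin{pmatrix}\sum_ix_iL_i\\ \sum_ix_iS_i\end{pmatrix},\qquad \mathcal I=\frac1mE(\ell\ell^T),\qquad J=\mathcal I_{\gamma\gamma}-\mathcal I_{\gamma\beta}\mathcal I_{\beta\beta}^{-1}\mathcal I_{\beta\gamma},$$

where the blocks of $\mathcal I$ correspond to the two halves of $\ell$.

**Assumption 2.** The density $f$ is positive and continuously differentiable, the $L_i$ and $S_i$ are square integrable, and $\mathcal I$ is nonsingular.

The matrix $J$ is the efficient information per individual for $\gamma$ when $f$ is known up to a common location and scale. The adaptive method of Bickel (1982) attains it without knowledge of $f$.

**Proposition 1.** *There is a statistic $W$, computed from $(y,p)$ alone, such that under Assumptions 1 and 2, with $\beta=b/\sqrt n$ and $\gamma=s/\sqrt n$,*

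$$W\xrightarrow{d}\chi^2_{k-1}(s^TJs).$$

*If the groups are known, a median-centred version of $W$ has the same limit for $\beta=\beta_0+b/\sqrt n$, with $\beta_0$ arbitrary.*

In particular, the test is asymptotically valid for any such form of within-family dependence. To compare $J$ with its value for unrelated individuals, we use the following model.

**Assumption 3.** The errors are $\varepsilon_i=F_0^{-1}\{\Phi(w_i)\}$, where $w\sim\mathcal N_m(0,R)$ and $R$ is a positive definite correlation matrix. The distribution $F_0$ has a positive, continuously differentiable density $f_0$. Its scores $L(y)=-f_0'(y)/f_0(y)$ and $S(y)=yL(y)-1$ are square integrable.

Neither $R$ nor $F_0$ need be known. Write $Z(y)=\Phi^{-1}\{F_0(y)\}$, and let $S^*$ be the residual of $S$ after linear projection on $L$. For $\Lambda\ge1$ define, with moments taken under $F_0$,

$$j_\Lambda=\min_{c\in\mathbb R}\left\{\operatorname{Var}(S+cL)-\left(1-\Lambda^{-1}\right)\operatorname{Cov}^2(S+cL,Z)\right\}.\tag{4}$$

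**Theorem 5.** *Under Assumptions 1 and 3, Assumption 2 holds, and independent errors give $J=j_1\Omega$. Moreover:*

*(a) If the largest eigenvalue of $R$ is at most $\Lambda$, then $J\succeq j_\Lambda\Omega$.*

*(b) For every $F_0$ and $\Lambda$, no larger constant is valid over all family sizes and designs.*

*(c) The inequality $J\succeq j_1\Omega$ holds for all family sizes, correlation matrices and designs if and only if $\operatorname{Cov}(S^*,Z)=0$. This condition holds whenever $F_0$ is symmetric.*

For symmetric errors in this model, $W$ applied to $n$ relatives therefore has at least the local power of the efficient score test for $n$ unrelated individuals with the same $\Omega$. For skewed errors, $j_\Lambda/j_1$ is the exact worst-case efficiency.

## 3. Applications

We illustrate the results by large-sample calculations for normal outcomes.

### 3.1 Twin Pairs with Known Correlations

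The powers quoted in Section 1 come from Web Table 4 of Soave and Sun (2017), with two equal groups and a variance ratio of 1.2. For $n$ independent observations, the standardized Levene contrast has approximate mean $\tfrac12\log(1.2)/\sqrt{4(\pi/2-1)/n}$. This gives power 0.48 at $n=1000$, close to their simulated 0.475, and power 0.77 at $n=2000$. By Theorem 3, the latter is also available from 1000 twin pairs if the correlations are known. The $gS$ test, which does not assume that knowledge, had power 0.628.

### 3.2 Genotype Groups with Unknown Correlation

Consider pairs with outcome correlation $\rho$ and an additive effect on scale. Let $\kappa$ be the correlation between the two genotype dosages. By equation (9) below, the efficiency of $W$ relative to the same number of unrelated individuals is

$$1+\frac{(1-\kappa)\rho^2}{2(1-\rho^2)}.$$

For generalized least squares on absolute residuals, as in $gS$, the corresponding ratio is $(1-\kappa\rho_d)/(1-\rho_d^2)$. Here

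$$\rho_d=\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho-1}{\pi/2-1}$$

is the correlation of the absolute errors. For $m$ equicorrelated individuals sharing a genotype, the two ratios are $1$ and $1/\{1+(m-1)\rho_d\}$. Table 1 gives examples.

**Table 1.** *Asymptotic efficiency of each test relative to its own performance in an unrelated sample of the same size.*

| Design | $\rho$ | $gS$ | $W$ |
|---|---|---|---|
| Sib-pairs, $\kappa=1/2$ | 0.50 | 0.93 | 1.08 |
| Monozygotic pairs | 0.75 | 0.66 | 1.00 |
| Inbred lines, 10 replicates each | 0.50 | 0.33 | 1.00 |

## 4. Discussion

The usual reduction of effective sample size under correlation is not inherent in scale testing. For normal data with known correlation, this holds exactly in finite samples. For Gaussian copula families it holds asymptotically under symmetry, without knowledge of the correlation. Symmetry also governs the choice between mean and median centring in Soave and Sun (2017). There it concerns validity, whereas here it concerns the information in the sample.

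The two sets of results have different limitations. Theorems 1–4 require normality and a known dependence structure. In particular, we do not claim that Levene's test keeps its robustness to non-normality after the transformation of Section 2.3.

Section 2.4 avoids these requirements but is asymptotic at a fixed level. It assumes that the errors are independent of the groups, which is natural for genotypes but not for a comparison of monozygotic with dizygotic twins. It does not cover miscalibrated probabilities, or fixed mean differences combined with group uncertainty. We have not studied the finite-sample accuracy of $W$.

Theorems 3 and 4 also leave open the smallest loss of observations that suffices for an exact reduction when $k\ge3$.

## Appendix A: Comparison of the Attainable Powers

Write $t\prec t'$ if $t'$ majorizes $t$, and $t\prec_wt'$ for weak submajorization. We use three facts from Marshall et al. (2011, Chapters 2 and 5).

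1. If $t\prec t'$, then $t'$ is reached from $t$ by permutations and finitely many *spreads*. A spread moves two coordinates apart while keeping their sum fixed.
2. Coordinatewise application of an increasing convex function preserves $\prec_w$.
3. If $a\prec_wb$, then $a\le c\prec b$ for some vector $c$.

Throughout, $z$ is a standard normal vector. The first lemma is an interchange argument of a familiar kind.

**Lemma 1.** *Let $\mathcal E=\{z:\sum_ia_iz_i^2>c\}$, with $a_1>a_2$ and $0<\Pr(\mathcal E)<1$. Then $E\{1_{\mathcal E}(z)(z_1^2-z_2^2)\}>0$.*

*Proof.* Let $\tilde z$ be $z$ with its first two coordinates exchanged. The expectation equals

$$E\left[\{1_{\mathcal E}(z)-1_{\mathcal E}(\tilde z)\}(z_1^2-z_2^2)\,1\{z_1^2>z_2^2\}\right].$$

The integrand is nonnegative because $\sum a_i(z_i^2-\tilde z_i^2)=(a_1-a_2)(z_1^2-z_2^2)$. It vanishes almost surely only if $\mathcal E$ is invariant under the exchange up to a null set. In the coordinates $z_i^2$, the set $\mathcal E$ is a half-space whose boundary meets the open positive orthant. Invariance would force this half-space to equal its reflection, and hence $a_1=a_2$. ∎

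Let $\mathbb Q_t$ be the distribution of $e^tz=(e^{t_i}z_i)_i$. In testing $\mathbb Q_0$ against $\mathbb Q_t$ at level $\alpha$, let $\Pi^0(t)$ be the largest power of any test. Let $\Pi(t)$ be the largest power of a test that uses only the direction of the observation.

**Lemma 2.** *If $t\prec t'$ and $t'$ is not a permutation of $t$, then $\Pi(t)<\Pi(t')$ and $\Pi^0(t)<\Pi^0(t')$. In addition, $\Pi^0$ does not decrease when one coordinate moves away from zero.*

*Proof.* Both functions are permutation symmetric. They are continuous because $t\mapsto\mathbb Q_t$ is continuous in total variation. For a fixed Borel set $\mathcal C$, differentiating the normal density gives

$$\frac{\partial}{\partial t_i}\mathbb Q_t(\mathcal C)=E\{1_{\mathcal C}(e^tz)(z_i^2-1)\}.\tag{5}$$

Suppose that $t_1>t_2$, and let $\mathcal C$ be the optimal rejection region at $t$. Under $\mathbb Q_t$, the direction $\theta\in\mathbb R^N$ has density proportional to $(\sum e^{-2t_i}\theta_i^2)^{-N/2}$. By the Neyman–Pearson lemma, the event $e^tz\in\mathcal C$ therefore has the form

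$$\sum_i(e^{2t_i}-c)z_i^2>0\quad\text{for }\Pi,\qquad\qquad\sum_i(e^{2t_i}-1)z_i^2>c\quad\text{for }\Pi^0.$$

By (5) and Lemma 1, the power of this fixed region has a positive derivative in the direction $(1,-1,0,\dots,0)$. The optimal power is everywhere at least the power of $\mathcal C$, with equality at $t$. Its lower right Dini derivative in that direction is thus positive whenever $t_1>t_2$. By continuity, every nontrivial spread strictly increases the optimal power. Fact 1 gives the first assertion.

For $\Pi^0$, the right side of (5) is the covariance of $z_i^2$ with the rejection indicator. Given the other coordinates, this indicator is nondecreasing in $z_i^2$ if $t_i>0$ and nonincreasing if $t_i<0$. The same Dini derivative argument gives the second assertion. ∎

*Proof of Theorem 1.* Put $A=\Gamma^{-1/2}D\Gamma^{1/2}$. By (2), $\Gamma^{-1/2}u\sim\mathcal N(0,AA^T)$, which is spherical under $H_0$. After a rotation, $\pi_R(\sigma)=\Pi(t')$, where $t'$ lists the logarithms of the singular values of $A$. Likewise $\pi_I(\sigma)=\Pi(t)$, where $t$ lists the logarithms of the diagonal entries of $D$.

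These entries are the eigenvalues of $A$. Weyl (1949) proved that the logarithms of the singular values of a nonsingular matrix majorize the logarithms of the moduli of its eigenvalues. Hence $t\prec t'$, and Lemma 2 gives the inequality.

Equality requires $t'$ to be a permutation of $t$. Then $\operatorname{tr}(AA^T)$ equals the sum of the squared eigenvalues. Since these eigenvalues are real, $A$ is orthogonally similar to a triangular matrix, and the trace identity forces that matrix to be diagonal. Thus $A=A^T$, which is equivalent to $D\Gamma=\Gamma D$. This is the stated condition. Conversely, that condition gives $A=D$. ∎

*Proof of Theorem 2.* Rescale the coordinates so that $K+T_0$ becomes a correlation matrix $R$. The alternative covariance becomes $R+\Delta$, where $\Delta=\operatorname{diag}(\delta_i)$ and $\delta_i>-1$. Let $\lambda_i>-1$ be the eigenvalues of $Y=R^{-1/2}\Delta R^{-1/2}$. We must show that

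$$\Pi^0\{\log(1+\lambda)\}\ge\Pi^0\{\log(1+\delta)\}.$$

By Sylvester's law of inertia, $\lambda$ and $\delta$ have the same numbers of positive and negative entries. Arrange both in decreasing order, and suppose that $\delta_r>0$. Let $U$ contain the columns of $R^{1/2}$ corresponding to $\delta_1,\dots,\delta_r$. These columns have unit length, and $U^TYU=\operatorname{diag}(\delta_1,\dots,\delta_r)$.

The compression of $Y$ to the span of $U$ is therefore positive definite. By interlacing, its ordered eigenvalues are at most $\lambda_1,\dots,\lambda_r$. Together with Hadamard's determinant inequality, this gives

$$\prod_{i\le r}\delta_i\le\det(U^TU)\prod_{i\le r}\lambda_i\le\prod_{i\le r}\lambda_i.$$

So $\log\delta\prec_w\log\lambda$ over the positive entries. Applying the argument to $-\Delta$ gives $\log|\delta|\prec_w\log|\lambda|$ over the negative entries.

The function $\log(1+e^v)$ is increasing and convex, and so is $-\log(1-e^v)$ for $v<0$. By fact 2, $|\log(1+\delta)|\prec_w|\log(1+\lambda)|$ within each sign class. By fact 3, the coordinates of $\log(1+\delta)$ can be moved away from zero to reach a vector majorized by $\log(1+\lambda)$. The two assertions of Lemma 2 complete the proof. ∎

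## Appendix B: Exact Reductions

*Proof of Theorem 3.* Put $\xi_j=u_j/\sigma_j$. Then $\xi_j=\sum_{l<j}B_{jl}\xi_l+C_j^{1/2}e_j$, where $e_j$ is standard normal and independent of $u_1,\dots,u_{j-1}$. Hence

$$C_j^{-1/2}u_j=\sum_{l<j}\frac{\sigma_j}{\sigma_l}\,C_j^{-1/2}B_{jl}u_l+\sigma_je_j.$$

The columns of $Q_j$ are orthogonal to every term in the sum, so $v_j=\sigma_jQ_j^Te_j$. The matrix $Q_j$ depends only on the earlier blocks and has orthonormal columns. Given those blocks, $v_j$ is therefore $\mathcal N(0,\sigma_j^2I)$. Since $v_1,\dots,v_{j-1}$ are functions of the same blocks, independence follows. ∎

*Proof of Theorem 4(a).* Write $a=\nu_1$, $b=\nu_2$ and $P=\Gamma^{-1}$. Define

$$r_j^2=u_j^TP_{jj}u_j,\qquad \rho=\frac{|u_1^TP_{12}u_2|}{r_1r_2},\qquad U=\log\frac{r_1^2}{r_2^2}.$$

Positive definiteness gives $\rho<1$. Rescaling the two groups leaves $\rho$ unchanged and adds $\log(\sigma_1^2/\sigma_2^2)$ to $U$. It thus suffices to take $\sigma_1=\sigma_2=1$ and to find a noise variable $V$, drawn from a distribution depending only on $\rho$, such that $U+V$ is distributed as $\log(\chi_a^2/\chi_b^2)$ with independent chi-squares.

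Use polar coordinates for each $P_{jj}^{1/2}u_j$, and pair each direction in the second group with its negative. Given $\rho$, the radii then have density proportional to

$$r_1^{a-1}r_2^{b-1}e^{-(r_1^2+r_2^2)/2}\cosh(\rho r_1r_2).$$

Expand the hyperbolic cosine and integrate term by term, using $(2l)!=4^l\,l!\,(1/2)_l$. The series converges absolutely because $\rho<1$, and it gives

$$E(e^{\mathrm i\omega U}\mid\rho)=\varphi_{a,b}(\omega)\frac{\Psi_\omega(\rho)}{\Psi_0(\rho)},\qquad\Psi_\omega(x)={}_2F_1\!\left(\tfrac a2+\mathrm i\omega,\tfrac b2-\mathrm i\omega;\tfrac12;x^2\right).\tag{6}$$

Here $\varphi_{a,b}$ is the characteristic function of $\log(\chi_a^2/\chi_b^2)$. We show that the reciprocal of the last factor is also a characteristic function.

In the variable $x$, the hypergeometric equation reads

$$(1-x^2)\Psi_\omega''-(a+b+1)x\Psi_\omega'=(ab+\lambda_\omega)\Psi_\omega,\qquad\lambda_\omega=4\omega^2+2\mathrm i\omega(b-a).$$

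Since $\Psi_0\ge1$, the function $h_\omega=\Psi_\omega/\Psi_0$ is smooth on $(-1,1)$. It is even, has $h_\omega(0)=1$, and satisfies $\mathcal Ah_\omega=\lambda_\omega h_\omega$, where

$$\mathcal A=(1-x^2)\frac{d^2}{dx^2}+\left\{2(1-x^2)\frac{\Psi_0'(x)}{\Psi_0(x)}-(a+b+1)x\right\}\frac d{dx}.$$

This operator has real coefficients and does not depend on $\omega$.

Using independent randomness, run a diffusion $X$ with generator $\mathcal A$ from zero until the first time $\tau$ at which $|X|=\rho$. The coefficients are smooth and the diffusion is nondegenerate on $[-\rho,\rho]$, so $\tau$ is finite almost surely. By Itô's formula and $\operatorname{Re}\lambda_\omega\ge0$, the process $e^{-\lambda_\omega t}h_\omega(X_t)$ stopped at $\tau$ is a bounded martingale. Therefore

$$h_\omega(\rho)\,E(e^{-\lambda_\omega\tau}\mid\rho)=1.\tag{7}$$

Given $\tau$, draw $V\sim\mathcal N\{2(a-b)\tau,\,8\tau\}$. Its conditional characteristic function is $e^{-\lambda_\omega\tau}$. Given $\rho$, the variables $U$ and $V$ are independent, so (6) and (7) show that $U+V$ has characteristic function $\varphi_{a,b}$. The required statistic is $(b/a)e^{U+V}$.

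For independent data, $u/\|u\|$ is determined by the variance ratio and the two within-group directions. These directions are uniform and are independent of each other and of the ratio. They can be simulated, so every invariant test can be reproduced. ∎

*Proof of Theorem 4(b).* Let $R$ differ from $I$ only through one correlated pair, with one member in group 1 and one in group 2. Then $\Gamma=\operatorname{diag}(\Gamma_0,I)$, where $\Gamma_0$ corresponds to the first two groups and has a nonzero off-diagonal block. Split $u=(u',u'')$ accordingly.

For independent data, take the size-$\alpha$ test that rejects when $\|u'\|^2<c\|u''\|^2$. It is most powerful invariant against $\sigma^*=(\tfrac12,\tfrac12,1,\dots,1)$. Under $R$, the most powerful invariant test against $\sigma^*$ rejects when

$$u'^T\Gamma_0^{-1}u'<c\|u''\|^2,\tag{8}$$

and it has the same power there. By uniqueness in the Neyman–Pearson lemma, any invariant level-$\alpha$ test that is not less powerful at $\sigma^*$ agrees almost surely with (8).

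Now take $\sigma_1\ne\sigma_2$ and $\sigma_3=\dots=\sigma_k=1$. Both powers have the form

$$\Pr\Big(\sum_ie^{2t_i}z_i^2<c\|z''\|^2\Big),$$

with $z''$ an independent standard normal vector. By the proof of Theorem 1, the vector $t$ for (8) majorizes the one for independent data and is not a permutation of it. Apply (5) and Lemma 1 to this fixed region. The coefficient of $z_i^2$ is now $-e^{2t_i}$, so each spread strictly decreases the probability. Test (8) is therefore strictly less powerful at this alternative. ∎

## Appendix C: Non-Normal Family Data

*Proof of Proposition 1.* We proceed in three steps.

*Local expansion.* Temporarily let all $2k$ means and log scales vary. Given $G$, the model is differentiable in quadratic mean by Lemma 7.6 of van der Vaart (1998), since its root density is continuously differentiable and its information is continuous. Discarding $G$ preserves this property and replaces the score by its conditional expectation (van der Vaart, 1998, Section 25.5). By Assumption 1, the scores at zero are $\sum_ip_{ij}L_i$ and $\sum_ip_{ij}S_i$.

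The vector $\ell$ is a linear function of these scores. It is uncorrelated with the common location and scale scores $\sum_iL_i$ and $\sum_iS_i$, because $E(x_i)=0$. Let $\Delta_n=n^{-1/2}\sum\ell$, summed over families. Local asymptotic normality and Le Cam's third lemma show that, under the stated alternatives, $\Delta_n$ is asymptotically normal with covariance $\mathcal I$ and mean $\mathcal I(b^T,s^T)^T$. Thus

$$\Delta_n^*=\Delta_{n,\gamma}-\mathcal I_{\gamma\beta}\mathcal I_{\beta\beta}^{-1}\Delta_{n,\beta}\xrightarrow{d}\mathcal N(Js,J).$$

*Estimating the scores.* By contiguity, it suffices to prove consistency at $\beta=\gamma=0$, where $y=\varepsilon$. We use the criterion of Cox (1985) and Hyvärinen (2005). Fix a sequence $\psi_1=0,\psi_2,\dots$ of compactly supported $C^1$ functions on $\mathbb R^m$ that is uniformly dense among compactly supported continuous functions. It is then dense in $L^2(f)$ for every $f$. Integration by parts gives

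$$E(\psi-L_i)^2=E(\psi^2-2\partial_i\psi)+EL_i^2,\qquad E(\psi-S_i)^2=E(\psi^2-2\varepsilon_i\partial_i\psi)+ES_i^2.$$

Set aside $M_0=\lfloor\sqrt M\rfloor$ families. On these, minimize the empirical version of the first term on each right side. Minimize over those $\psi_l$, $l\le M_0$, for which the integrand is bounded in absolute value by $M_0^{1/4}$. By Hoeffding's inequality, the probability that any candidate's criterion is in error by more than $\eta$ is at most $2M_0\exp(-\eta^2\sqrt{M_0}/2)$. Every fixed $\psi_l$ is eventually a candidate. The minimizers $\widehat L_i$ and $\widehat S_i$ are therefore consistent in $L^2(f)$.

On the remaining families, form $\widehat\Delta_n$ and the empirical matrix $\widehat{\mathcal I}$ from the estimated scores. Replace $x_i$ by the observable $x_i-\bar x$, where $\bar x$ is the average over these individuals.

Given the families set aside, $n^{-1/2}\sum x_i(\widehat S_i-S_i)$ has mean zero and variance $o_p(1)$, because $x_i$ is bounded, centred and independent of $\varepsilon$. Centring contributes $\sqrt n\,\bar x\cdot n^{-1}\sum\widehat S_i=O_p(1)o_p(1)$. The location terms are treated identically. Hence $\widehat\Delta_n=\Delta_n+o_p(1)$. The Cauchy–Schwarz inequality and the law of large numbers also give $\widehat{\mathcal I}\to_p\mathcal I$. The statistic

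$$W=\widehat\Delta_n^{*T}\widehat J^{-1}\widehat\Delta_n^*$$

has the required limit.

*Known groups.* We may subtract the true effect $\beta_0$ in the analysis and work at $\beta=\gamma=0$. By Assumption 1, all groups have the same pooled error distribution, whose density is locally bounded away from zero. Differences of group medians therefore estimate $\beta$ with error $O_p(n^{-1/2})$. Following Le Cam, round them to a grid of mesh $n^{-1/2}$. Subtract them from the outcomes and compute $W$.

With probability arbitrarily close to one, the rounded estimate takes one of a bounded number of values. It is thus enough to consider subtraction of a deterministic $b_n/\sqrt n$ with $b_n$ bounded. Call the shifted data $y'$. They follow the null model when $\beta=b_n/\sqrt n$. By the preceding step and contiguity, $\widehat\Delta_n(y')=\Delta_n(y')+o_p(1)$ and $\widehat{\mathcal I}(y')\to_p\mathcal I$.

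Regard $b_n$ as a local parameter in the $2k$-parameter model. The likelihood ratio of any local parameter $h$ to zero, evaluated at $y'$, equals that of $h+b_n$ to $b_n$, evaluated at $y$. Comparing the two local asymptotic normal expansions gives

$$\Delta_n(y')=\Delta_n(y)-\mathcal I(b_n^T,0)^T+o_p(1).$$

The shift cancels in $\Delta_n^*$, so $W$ changes by $o_p(1)$. Contiguity extends this to the local alternatives. ∎

For Theorem 5 we extend Fiedler's inequality to nonlinear marginal scores. The score operator in the proof is that of Segers et al. (2014, Section 2.3), which we expand in Hermite polynomials. Define

$$q_\Lambda(\psi)=\operatorname{Var}(\psi)-(1-\Lambda^{-1})\operatorname{Cov}^2(\psi,Z).$$

**Lemma 3.** *Under Assumption 3, suppose that $R\preceq\Lambda I$. The $L_i$ and $S_i$ are square integrable, and for all constants $b_i$ and $s_i$,*

$$E\Big\{\sum_i(b_iL_i+s_iS_i)\Big\}^2\ge\sum_iq_\Lambda(b_iL+s_iS).$$

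*Proof.* Put $P=R^{-1}$ and $\zeta=(P-I)w$, and let $\phi$ be the standard normal density. Regard $\psi_i=b_iL+s_iS$ as a function of $v=Z(y)$. Differentiating the copula density gives

$$b_iL_i+s_iS_i=\psi_i(w_i)+\zeta_i\eta_i(w_i),\qquad\eta_i(v)=\frac{(b_i+s_iy)f_0(y)}{\phi(v)}.$$

The function $(b_i+s_iy)f_0(y)$ has the integrable derivative $-\psi_if_0$. It therefore has limits at $\pm\infty$, and both are zero because $f_0$ is integrable. Thus $E\psi_i=0$ and $\eta_i(v)=-\phi(v)^{-1}\int_{-\infty}^v\psi_i\phi$. In terms of the orthonormal Hermite polynomials $h_r$, it follows that

$$\psi_i=\sum_{r\ge1}t_{ir}h_r,\qquad\eta_i=\sum_{r\ge1}t_{ir}\frac{h_{r-1}}{\sqrt r}.$$

Since $\operatorname{Cov}(\zeta_i,w_i)=0$, these two normal variables are independent. The joint score is therefore square integrable and depends continuously on $\psi_i$ in $L^2$. We may compute with finite Hermite sums and pass to the limit.

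We have $\psi_i(v)=v\eta_i(v)-\eta_i'(v)$, so the total score is $\Xi=\sum_i\{(Pw)_i\eta_i(w_i)-\eta_i'(w_i)\}$. Two Gaussian integrations by parts give

$$E\Xi^2=\sum_iE\{\eta_i(w_i)\,\partial_i\Xi\}=\sum_{i,l}P_{il}E\{\eta_i(w_i)\eta_l(w_l)\}+\sum_iE\{\eta_i'(w_i)^2\}.$$

Now use $E\{h_r(w_i)h_{r'}(w_l)\}=1\{r=r'\}R_{il}^r$ and $h_r'=\sqrt r\,h_{r-1}$. With $t_r=(t_{1r},\dots,t_{mr})^T$,

$$E\Xi^2=t_1^TPt_1+\sum_{r\ge2}\frac1r\,t_r^T\left\{P\circ R^{\circ(r-1)}+(r-1)I\right\}t_r.\tag{9}$$

Here $R^{\circ r}$ is the entrywise power, and $R^{\circ0}$ is the matrix of ones. For $r\ge2$, Fiedler's inequality and the Schur product theorem give

$$P\circ R^{\circ(r-1)}-I=(P\circ R-I)\circ R^{\circ(r-2)}\succeq0.$$

Hence $E\Xi^2\ge\Lambda^{-1}\|t_1\|^2+\sum_{r\ge2}\|t_r\|^2$. This is the stated bound, because $t_{i1}=\operatorname{Cov}(\psi_i,Z)$. ∎

*Proof of Theorem 5.* The scores $L$ and $S$ are linearly independent, since $(b+sy)f_0(y)$ is constant only if $b=s=0$. Also $q_\Lambda(\psi)\ge\Lambda^{-1}\operatorname{Var}(\psi)$. Lemma 3, applied conditionally on $p$, and the nonsingularity of $\Omega$ then give Assumption 2. For $R=I$, the matrix $\mathcal I$ is the Kronecker product of the covariance matrix of $(L,S)$ with $\Omega$. Hence $J=j_1\Omega$.

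(a) The Schur complement satisfies

$$s^TJs=\min_b\frac1mE\Big\{\sum_i(x_i^Tb\,L_i+x_i^Ts\,S_i)\Big\}^2.\tag{10}$$

Condition on $p$ and apply Lemma 3. By (4) and homogeneity, $q_\Lambda(x_i^Tb\,L+x_i^Ts\,S)\ge j_\Lambda(x_i^Ts)^2$. Averaging gives $s^TJs\ge j_\Lambda s^T\Omega s$.

(b) Take $m>\Lambda$, and let all members of a family share their group and group probabilities. Let $R$ be equicorrelated with $\rho=(\Lambda-1)/(m-1)$. Its largest eigenvalue is $\Lambda$, and $\mathbf 1^TP\mathbf 1=m/\Lambda$. Moreover, $c_m=\operatorname{tr}(P)/m$ is at least one and tends to one as $m\to\infty$.

For $r\ge2$, the matrix $R^{\circ(r-1)}$ is a convex combination of $R$ and $I$. Therefore

$$\mathbf 1^T\{P\circ R^{\circ(r-1)}\}\mathbf 1=\operatorname{tr}\{PR^{\circ(r-1)}\}\le mc_m.$$

Each $t_r$ in (9) is now a multiple of $\mathbf 1$. In (10), choose $b=cs$, with $c$ the minimizer in (4). This gives $J\preceq c_mj_\Lambda\Omega$, so the constant is sharp.

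(c) By (a) and (b), the inequality holds universally if and only if $j_\Lambda=j_1$ for every $\Lambda$. If $\operatorname{Cov}(S^*,Z)\ne0$, then $j_\Lambda\le q_\Lambda(S^*)<\operatorname{Var}(S^*)=j_1$ for $\Lambda>1$. If the covariance is zero, then $q_\Lambda(S^*+cL)=j_1+c^2q_\Lambda(L)$, whose minimum is $j_1$.

Finally, suppose that $F_0$ is symmetric about $y_0$. Then $L$ and $Z$ are odd about $y_0$, while $S-y_0L$ is even. Hence $S^*=S-y_0L$, and it is uncorrelated with $Z$. ∎
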